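\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of Oracle Coverage\\ in Multi-Source Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals for a target population can borrow strength from other data sources by averaging calibration thresholds across sites. Liu, Levis, Normand and Han showed that a weighted average over sites sharing the target's conditional outcome distribution has nominal coverage, up to a root-$n$ term and a weighted nuisance error. Their argument first establishes a convergence rate for every threshold, which takes Donsker theory, an expansion for estimating equations, and three regularity conditions. In this paper, we give a short proof that needs none of these. Coverage is monotone in the threshold, so the average covers at least as accurately as its worst component, and one identity bounds the coverage error of every component. The only maximal inequality we cite is Kolmogorov's, for a simple random walk. The theorem therefore holds with the same remainder when the three conditions are deleted.
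\end{abstract}

\section{Introduction}

Conformal inference turns a score $S(\bX,Y)$ into a prediction set by keeping the outcomes whose score is below a calibrated threshold \citep{vovk2005}. Under covariate shift, the threshold can be found by reweighting \citep{tibshirani2019} or from a doubly robust estimating equation \citep{yang2024}. With several sites, one may average site-specific thresholds \citep{lu2021}, although the finite-sample coverage of the average depends on the score distribution \citep{humbert2024}. \citet{liu2024} combined double robustness with averaging in order to predict missing outcomes at a target site. Their main guarantee, the oracle coverage result (their Theorem~2.9), is our subject. The later multi-source papers of \citet{yangjin2026} and \citet{hore2026} study other procedures, and we know of no other proof of this theorem.

The published proof has two stages. It first bounds the coverage error of each site's threshold, by citing Theorem~3 of \citet{yang2024} for the target and by a bias calculation and a Donsker property for the sources. It then bounds the distance from each threshold to the true quantile, using the expansion for estimating equations in Lemma~3 of \citet{kennedy2023}, and converts these distances back into coverage. The second stage needs a Lipschitz condition, consistency of all the estimators, and differentiability uniformly in the nuisance functions.

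Related analyses also rely on empirical process theory, through bracketing \citep{pournaderi2024} or the VC property of pointwise ordered classes \citep{paul2025}. For weighted conformal prediction, \citet{pournaderi2026} avoids uniform convergence by working at one fixed population quantile. That argument uses the monotonicity of the weighted empirical distribution function, which a doubly robust estimating function need not share.

Our proof differs from that of \citet{liu2024} in three ways. First, the whole second stage is replaced by the fact that an average lies between its smallest and largest terms. Second, the target, source and pooled estimators are handled by one calculation. Third, a direct comparison with a random walk replaces the Donsker argument. The remaining ingredients are not new. Reading the coverage error off the estimating equation, with a product bias, is due to \citet{yang2024}, and the bias for a source site was computed by \citet{liu2024}. Symmetrizing and then sorting is a textbook treatment of the empirical distribution function \citep{pollard1984}. To our recollection, \citet{yang2024} also write a monotone fitted distribution function as an integral of indicators, as we do. Every step is proved in Appendix~\ref{apx}.

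\section{Prediction interval construction and coverage}

\subsection{Notation and background}

We work in the setting of \citet{liu2024}. An observation is $\cO=(\bX,T,R,RY)\sim\PP$, with covariates $\bX$, site $T\in\{0,\dots,K-1\}$, and an indicator $R$ that the outcome $Y$ is recorded. Site $0$ is the target.

\begin{assumption}[Missing at random]\label{ass:mar}
$R\indep Y\mid T,\bX$.
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
$\PP(R=1\mid T,\bX)\ge\epsilon$ almost surely, for some $\epsilon>0$.
\end{assumption}

The data $D^n$ consist of a training fold, on which the nuisance estimators are fit, and an independent calibration fold of $n$ i.i.d.\ observations, with empirical average $\PP_n$. (Letting $n$ count both of two equal folds changes only constants.) We write $\PP[f]$ for the mean over a new observation with the data held fixed, and $\|f\|^2=\PP[f^2]$. \emph{Uniformly bounded} means bounded by a nonrandom constant free of $n$. For a possibly random $a_n>0$, $Z_n=O_\PP(a_n)$ means that $Z_n/a_n$ is bounded in probability.

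Fix $\alpha\in(0,1)$ and a score $S=S(\bX,Y)$, and put
\[
A=I(T=0,R=0),\qquad p=\PP[A]>0,\qquad F_0(r)=\PP(S\le r\mid A=1).
\]
Let $r_0$ be the $(1-\alpha)$-quantile of $F_0$, and let $C(r;\bX)=\{y:S(\bX,y)\le r\}$. For a threshold $\wh r$ computed from $D^n$ and an independent test point,
\begin{equation}\label{eq:coverage}
\PP\{Y\in C(\wh r;\bX)\mid T=0,R=0,D^n\}=F_0(\wh r).
\end{equation}

Each estimator below learns $F_0$ from a group of subjects with recorded outcomes. Let $B\le R$ be the indicator of that group. Suppose that a weight $v$ carries its covariate distribution to that of the group $A=1$, and that the two groups share a conditional score distribution $m$:
\begin{align}
v(\bX)\,\Ex(B\mid\bX)&=\Ex(A\mid\bX),\label{eq:weight}\\
\PP(S\le r\mid\bX,B=1)&=\PP(S\le r\mid\bX,A=1)=m(r,\bX).\label{eq:common}
\end{align}

\begin{theorem}[Coverage from one estimating equation]\label{thm:one}
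Assume \eqref{eq:weight} and \eqref{eq:common}. Let $\wh v$, $f$ and $g$ be uniformly bounded functions fit on the training fold, with $f$ and $g$ non-decreasing in $r$, and set
\[
\psi_r=A\{f(r,\bX)-(1-\alpha)\}+B\,\wh v(\bX)\{I(S\le r)-g(r,\bX)\}.
\]
If $\PP_n[\psi_{\wh r}]=O_\PP(n^{-1/2})$, then $F_0(\wh r)=1-\alpha+O_\PP(n^{-1/2}+\rho_n)$, where
\[
\rho_n=\|\wh v-v\|\,\sup_r\|g(r,\cdot)-m(r,\cdot)\|+\sup_r\|f(r,\cdot)-g(r,\cdot)\|.
\]
\end{theorem}

\begin{remark}
From now on, a \emph{solution} of $\PP_n[\psi_r]=0$ is any real-valued estimator $\wh r$ with $\PP_n[\psi_{\wh r}]=O_\PP(n^{-1/2})$. This includes the exact roots used by \citet{liu2024}. If there are several roots, any one may be chosen.
\end{remark}

\subsection{Coverage under homogeneity}

All recorded outcomes can be pooled under the following condition.

\begin{assumption}[Common conditional outcome distribution, CCOD]\label{ass:ccod}
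$T\indep Y\mid\bX$.
\end{assumption}

The nuisance functions are then $\ov m(r,\bX)=\PP(S\le r\mid\bX,R=1)$ and
\[
\ov\eta(\bX)=\frac{\PP(R=0\mid\bX)}{\PP(R=1\mid\bX)},\qquad q_0(\bX)=\PP(T=0\mid\bX,R=0).
\]
With hats denoting their estimators, let $\wh r^{\,\mathrm{CCOD}}$ be a solution of
\[
\PP_n\Big[A\{\wh{\ov m}(r,\bX)-(1-\alpha)\}+R\,\wh{\ov\eta}(\bX)\wh q_0(\bX)\{I(S\le r)-\wh{\ov m}(r,\bX)\}\Big]=0.
\]

\begin{theorem}[{\citealp[Theorem~2.6]{liu2024}}]\label{thm:ccod}
Let Assumptions \ref{ass:mar}, \ref{ass:pos} and \ref{ass:ccod} hold. If $\wh{\ov m}$, $\wh{\ov\eta}$ and $\wh q_0$ are uniformly bounded and $\wh{\ov m}$ is non-decreasing in $r$, then
\[
\PP\{Y\in C(\wh r^{\,\mathrm{CCOD}};\bX)\mid T=0,R=0,D^n\}=1-\alpha+O_\PP(n^{-1/2}+R_n),
\]
where $R_n=\{\|\wh{\ov\eta}-\ov\eta\|+\|\wh q_0-q_0\|\}\sup_r\|\wh{\ov m}(r,\cdot)-\ov m(r,\cdot)\|$.
\end{theorem}

This companion result is a special case of Theorem~\ref{thm:one}. It is not needed for the main theorem.

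\subsection{Heterogeneous outcome distributions across sites}

We now drop Assumption~\ref{ass:ccod}. Let $\mathcal S^*$ be the possibly empty set of sites $k\ge1$ at which $Y$ has the same conditional law given $\bX$ as at the target, and let $\cK=\{0\}\cup\mathcal S^*$. Write $m_k(r,\bX)=\PP(S\le r\mid\bX,T=k,R=1)$, $B_k=I(T=k,R=1)$ and $p_k=\PP[B_k]>0$.

\subsubsection{Target site}

Let $\eta_0(\bX)=\PP(R=0\mid T=0,\bX)/\PP(R=1\mid T=0,\bX)$. The threshold $\wh r_0$ is a solution of
\begin{equation}\label{eq:target}
\PP_n\Big[A\{\wh m_0(r,\bX)-(1-\alpha)\}+B_0\,\wh\eta_0(\bX)\{I(S\le r)-\wh m_0(r,\bX)\}\Big]=0.
\end{equation}

\subsubsection{Source sites}

Let $\omega_{k,0}$ be the density of the law of $\bX$ given $A=1$ with respect to its law given $B_k=1$. As the original statement presupposes, $\omega_{k,0}$ exists for $k\in\mathcal S^*$ and the norms below are finite. The threshold $\wh r_k$ is a solution of
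\begin{equation}\label{eq:source}
\PP_n\Big[\frac{A}{p}\{\wh m_0(r,\bX)-(1-\alpha)\}+\frac{B_k}{p_k}\,\wh\omega_{k,0}(\bX)\{I(S\le r)-\wh m_k(r,\bX)\}\Big]=0.
\end{equation}
In practice $p$ and $p_k$ are replaced by sample proportions. For uniformly bounded nuisance estimators, this changes the left side by $O_\PP(n^{-1/2})$ uniformly in $r$, so the resulting threshold is still a solution of \eqref{eq:source} in our sense.

\subsubsection{Aggregation across sites}

Call $w=(w_0,\dots,w_{K-1})$ an \emph{oracle weight vector} if its entries are nonnegative, sum to one, and vanish outside $\cK$. Define
\[
\wh r_w=\sum_{k\in\cK}w_k\wh r_k,\qquad R_n^*=\sum_{k\in\cK}w_kR_{n,k},
\]
where, for $k\in\mathcal S^*$,
\begin{align*}
R_{n,0}&=\|\wh\eta_0-\eta_0\|\,\sup_r\|\wh m_0(r,\cdot)-m_0(r,\cdot)\|,\\
R_{n,k}&=\|\wh\omega_{k,0}-\omega_{k,0}\|\,\sup_r\|\wh m_k(r,\cdot)-m_k(r,\cdot)\|+\sup_r\|\wh m_k(r,\cdot)-\wh m_0(r,\cdot)\|.
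\end{align*}

\begin{theorem}[Oracle coverage]\label{thm:oracle}
Let Assumptions \ref{ass:mar} and \ref{ass:pos} hold. Suppose that $\wh\eta_0$, $\wh\omega_{k,0}$ $(k\in\mathcal S^*)$ and $\wh m_k$ $(k\in\cK)$ are uniformly bounded, and that these $\wh m_k$ are non-decreasing in $r$.
\begin{enumerate}
\item[(a)] For every fixed oracle weight vector $w$,
\begin{equation}\label{eq:main}
\PP\{Y\in C(\wh r_w;\bX)\mid T=0,R=0,D^n\}=1-\alpha+O_\PP(n^{-1/2}+R_n^*).
\end{equation}
\item[(b)] If also $F_0$ has a nonzero derivative at $r_0$ and $\wh r_k\to r_0$ in probability for each $k\in\cK$, then \eqref{eq:main} holds uniformly over oracle weight vectors. In particular, $w$ may depend on $n$ and on the data.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~2.9 of \citet{liu2024}, with the same estimators and remainder, but without conditions (i)--(iii) of their Lemma~A.1. Its implied constant depends on the smallest positive weight. Part (b) shows that nothing is lost by this, because their conditions imply its two hypotheses. Consistency of the $\wh r_k$ is part of their (ii). Their (iii) requires a nonzero derivative at $r_0$ for the mean of the target estimating function at the true nuisance functions, and by \eqref{eq:identity} below that mean is $p\{F_0(r)-(1-\alpha)\}$.

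\section{Discussion}

Accurate coverage does not require an accurate estimate of the quantile. For example, Theorem~\ref{thm:oracle}(a) applies when $F_0$ equals $1-\alpha$ on a whole interval, a case the original derivative condition excludes. The proof also locates the first-order term $\sup_r\|\wh m_k(r,\cdot)-\wh m_0(r,\cdot)\|$. It arises because \eqref{eq:source} contains two different fitted distribution functions, and by Theorem~\ref{thm:one} it disappears if $\wh m_k$ is used in both places.

Like the original theorem, ours concerns weights that vanish outside $\cK$. We do not address whether the penalized weights of \citet{liu2024} have that property. Their influence function results explain the choice of estimating equations, and are neither used nor reproved here.

\appendix
\section{Technical Details}\label{apx}

\subsection{Proof of Theorem~\ref{thm:one}}

Condition on the training fold and suppress the arguments $(r,\bX)$. By \eqref{eq:common}, we may replace $I(S\le r)$ by $m$ in $\PP[\psi_r]$, and $\PP[Am]=pF_0(r)$. By \eqref{eq:weight}, $\PP[Bv(m-g)]=\PP[A(m-g)]$. Hence, for every $r$,
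\begin{equation}\label{eq:identity}
\PP[\psi_r]=p\{F_0(r)-(1-\alpha)\}+\PP[A(f-g)]+\PP[B(\wh v-v)(m-g)].
\end{equation}
Taking $r=\wh r$ and applying Cauchy--Schwarz to the last two terms gives
\[
p\,|F_0(\wh r)-(1-\alpha)|\le|\PP_n[\psi_{\wh r}]|+\sup_r|(\PP_n-\PP)[\psi_r]|+\rho_n.
\]
The first term on the right is $O_\PP(n^{-1/2})$ by hypothesis. For the second, split $\wh v$ into its positive and negative parts. This writes $\psi_r$ as a signed sum of five uniformly bounded terms, each non-decreasing in $r$. After an affine rescaling to $[0,1]$, Lemma~\ref{lem:walk} applies to each. The supremum thus has conditional mean at most a nonrandom constant times $n^{-1/2}$, and Markov's inequality finishes the proof. \qed

\begin{lemma}\label{lem:walk}
Let $h_r$, $r\in\mathbb R$, be measurable functions with values in $[0,1]$ that are pointwise non-decreasing in $r$. Then $\Ex\sup_r|(\PP_n-\PP)[h_r]|\le4/\sqrt n$.
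\end{lemma}

\begin{proof}
We may restrict $r$ to the rationals and the countably many jumps of $r\mapsto\PP[h_r]$, since at any other point $(\PP_n-\PP)[h_r]$ lies between its one-sided limits. All suprema below are then measurable.

Take an independent copy $\cO_1',\dots,\cO_n'$ of the sample and independent uniform signs $\sigma_1,\dots,\sigma_n$. We use in turn Jensen's inequality with the symmetry of each pair $(\cO_i,\cO_i')$, and the triangle inequality with the formula $h=\int_0^1I(h>u)\,du$:
\begin{align*}
n\,\Ex\sup_r|(\PP_n-\PP)[h_r]|
&\le\Ex\sup_r\Big|\sum_{i=1}^n\sigma_i\{h_r(\cO_i)-h_r(\cO_i')\}\Big|\\
&\le2\int_0^1\Ex\sup_r\Big|\sum_{i:\,h_r(\cO_i)>u}\sigma_i\Big|\,du.
\end{align*}
Fix $u$ and the sample. The sets $\{i:h_r(\cO_i)>u\}$ grow with $r$, so they are initial segments of a single ordering of the indices, chosen without reference to the signs. The last expectation is therefore at most $\Ex W$, where $W=\max_{j\le n}|\sigma_1+\dots+\sigma_j|$. Kolmogorov's inequality states that $\PP(W\ge t)\le n/t^2$ for $t>0$, so $\Ex W\le\int_0^\infty\min(1,n/t^2)\,dt=2\sqrt n$.
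\end{proof}

\subsection{Proof of Theorem~\ref{thm:ccod}}

Apply Theorem~\ref{thm:one} with $B=R$, $v=\ov\eta q_0$, $\wh v=\wh{\ov\eta}\wh q_0$, $m=\ov m$ and $f=g=\wh{\ov m}$. Condition \eqref{eq:weight} follows from the definitions and positivity. Condition \eqref{eq:common} holds because Assumptions \ref{ass:mar} and \ref{ass:ccod} give $Y\indep(T,R)\mid\bX$. Since $\wh v-v=\wh{\ov\eta}(\wh q_0-q_0)+q_0(\wh{\ov\eta}-\ov\eta)$, the remainder $\rho_n$ is at most a constant times $R_n$. Now use \eqref{eq:coverage}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

For $k\in\cK$, apply Theorem~\ref{thm:one} with $B=B_k$, $m=m_k$, $f=\wh m_0$, $g=\wh m_k$ and
\[
(v,\wh v)=(\eta_0,\wh\eta_0)\quad\text{if }k=0,\qquad
(v,\wh v)=\frac{p}{p_k}(\omega_{k,0},\wh\omega_{k,0})\quad\text{if }k\in\mathcal S^*.
\]
The equation $\PP_n[\psi_r]=0$ is then \eqref{eq:target}, or $p$ times \eqref{eq:source}. Condition \eqref{eq:weight} follows from the definitions of $\eta_0$ and $\omega_{k,0}$, and \eqref{eq:common} from Assumption~\ref{ass:mar} and the definition of $\mathcal S^*$. Writing $e(r)=|F_0(r)-(1-\alpha)|$, we obtain $e(\wh r_k)=O_\PP(n^{-1/2}+R_{n,k})$. As $\cK$ is finite, $\Gamma_n=\max_{k\in\cK}e(\wh r_k)/(n^{-1/2}+R_{n,k})$ is $O_\PP(1)$, and for all oracle weight vectors
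\begin{equation}\label{eq:sum}
\sum_{k\in\cK}w_k\,e(\wh r_k)\le\Gamma_n\,(n^{-1/2}+R_n^*).
\end{equation}
By \eqref{eq:coverage}, it remains to bound $e(\wh r_w)$ by a constant times the left side of \eqref{eq:sum}.

\medskip
\noindent(a) The average $\wh r_w$ lies between the smallest and the largest $\wh r_k$ with $w_k>0$. Since $F_0$ is non-decreasing,
\[
e(\wh r_w)\le\max_{k:\,w_k>0}e(\wh r_k)\le\frac{1}{\min_{k:\,w_k>0}w_k}\sum_{k\in\cK}w_k\,e(\wh r_k).
\]

\noindent(b) Here $F_0(r_0)=1-\alpha$ and $c=F_0'(r_0)>0$, so $\tfrac c2|r-r_0|\le e(r)\le2c|r-r_0|$ on an open interval around $r_0$. With probability tending to one, this interval contains $\wh r_k$ for every $k\in\cK$, and hence every $\wh r_w$. On that event, for all oracle weight vectors at once,
\[
e(\wh r_w)\le2c\sum_{k\in\cK}w_k|\wh r_k-r_0|\le4\sum_{k\in\cK}w_k\,e(\wh r_k).
\]
This proves both parts. \qed

\end{document}
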